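# When Stochastic Rounding Increases Small Singular Values, and by How Much

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic rounding (SR) is a common way to store matrices in low precision, and it is known to act as a spectral regularizer. Ma, Yu and Drineas bounded from below the expected gain in the sum of the $d-k$ smallest squared singular values of an $n\times d$ matrix. They assumed a very large spectral gap at $k$ and very small noise, and asked whether these assumptions are necessary. We prove a stronger bound that holds for every matrix, every $k$ and every resolution, and whose first correction term has the optimal constant. For nondegenerate rounding, we also determine up to constant factors, matrix by matrix, how far the gain falls short of that predicted by the mean Gram matrix. This identifies when a gap is needed. Finally, we compute the gain to leading order for separated clusters of any size, including the last singular value of a square matrix.

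## 1 Introduction

Low-precision formats are now routine in the training of large models, and the rule used to round into them matters. Stochastic rounding (SR) picks one of the two neighboring representable numbers at random, so that the error has mean zero. The idea dates from the 1950s [Forsythe, 1959]. It returned through deep learning [Gupta et al., 2015] and probabilistic error analysis [Connolly et al., 2021]; see El Arar et al. [2026] for a survey.

SR also changes the spectrum of a matrix. Let $\tilde A$ be the rounded version of $A\in\mathbb R^{n\times d}$. Dexter et al. [2025] proved that $\sigma_d(\tilde A)$ is large when $A$ is very tall. Ma, Yu and Drineas [2026] extended this to constant aspect ratios. They then studied the **expected excess tail energy**
$$
\mathcal T:=\mathbb E\sum_{j>k}\sigma_j(\tilde A)^2-\sum_{j>k}\sigma_j(A)^2 .
$$
Their Theorem 6 bounds $\mathcal T$ from below by the sum of the $d-k$ smallest column variances of the noise, minus error terms.

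That theorem leaves two issues open. *First,* with $\sigma_i=\sigma_i(A)$ and resolution $\rho$, it requires $\sigma_k^2-\sigma_{k+1}^2>4\sigma_1\rho\sqrt{nd}$. For a $B$-bit quantizer we have $k\sigma_k^2\le\|A\|_F^2\le(2^B-1)^2\rho^2nd/4$, so the requirement forces $k<(2^B-1)^2/64$. With four bits this means $k\le3$, and with three bits no matrix qualifies. *Second,* the bound is one-sided. Its error contains an unspecified multiple of $\rho^2k(d-k)$, which can exceed the main term when $k$ is proportional to $n$.

We therefore ask: *for which matrices does SR increase the tail energy, and how large is the increase?*

### 1.1 The Quantizer

We use the uniformly dithered quantizer, as do Ma et al. [2026]. Its $2^B$ levels are the odd multiples of $\rho/2$ in a symmetric interval containing the entries of $A$. An entry $x$ between consecutive levels $q$ and $q+\rho$ is rounded up with probability $(x-q)/\rho$, and down otherwise. Entries are rounded independently.

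Apart from the examples, we use only that $E=\tilde A-A$ has independent centered entries, each confined to an interval of length $\rho$.

### 1.2 Our contributions

Our *first contribution* (Theorem 3) removes all hypotheses from the tail energy bound. Let $\nu_1^\downarrow\ge\dots\ge\nu_d^\downarrow$ be the column variances of $E$, and let $t_i=(\sigma_i^2+\rho^2n)^{1/2}$. Then
$$
\mathcal T\ge\sum_{j>k}\nu_j^\downarrow-\frac{\rho^2}4k(d-k)-C\sum_{i\le k<j}\frac{\rho^2\,t_{k+1}}{t_i-t_j+\rho\sqrt{j-i}} .
$$
This implies Theorem 6 of Ma et al. [2026], and the constant $1/4$ is optimal.

Our *second contribution* (Theorem 4) is two-sided. Let $\mathcal T_*$ be the excess tail energy of the mean Gram matrix $M=\mathbb E\tilde A^\top\tilde A$, and let $s_i^2=\lambda_i(M)+\rho^2d$. Then
$$
\mathcal T_*-\mathcal T\ \asymp\ \sum_{i\le k<j}\frac{\rho^2 s_i}{s_i-s_j+\rho\sqrt{j-i}} .
$$
The upper bound always holds. The lower bound holds, for example, for every matrix with $d\ge\sqrt n+1$ whose entries stay a fixed fraction of $\rho$ away from the levels. For $k\ll n$, it follows that no gap is needed while $\sigma_{k+1}\ll\rho n\sqrt d/k$. Beyond that level, the worst-case threshold for the relative gap has order $k/n$ (Corollary 5). The same method gives a spectrum-dependent strengthening of their bound on $\sigma_d(\tilde A)$ (Theorem 1).

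Our *third contribution* (Theorem 7) gives the leading term of $\mathcal T$ for a separated cluster once $\sigma_k\gg\rho\sqrt n$. It allows any $k<d\le n$, including $n=d=k+1$.

Appendix A.1 discusses earlier work and the origin of our tools.

## 2 Background

### 2.1 Notation

Throughout, $1\le k<d\le n$. Eigenvalues and singular values are listed in decreasing order. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\circ$ for the entrywise product. For a symmetric $d\times d$ matrix, $\operatorname{tail}(\cdot)$ is the sum of its $d-k$ smallest eigenvalues.

The positive constants $C,c$ may change between occurrences and are absolute unless stated otherwise. All statements are homogeneous, so **in proofs we take $\rho=1$ and write $X=\tilde A$.**

### 2.2 Noise Model and Regularized Gaps

**Variances.** Let $v_{ab}=\operatorname{Var}(E_{ab})\le\rho^2/4$ and $\nu_b=\sum_av_{ab}$. Then $D:=\mathbb EE^\top E=\operatorname{Diag}(\nu_1,\dots,\nu_d)$.

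**The mean Gram matrix.** Let $M=A^\top A+D$ have eigenvalues $m_i$ and orthonormal eigenvectors $y_i$. Put
$$
\Delta=\tilde A^\top\tilde A-M,\qquad \mathcal T_*=\sum_{j>k}(m_j-\sigma_j^2).
$$
We express $M$ and $\Delta$ in the basis $(y_i)$, so $M$ is diagonal and $\Delta_{ij}=y_i^\top\Delta y_j$.

**Regularized gaps.** Let $s_i=(m_i+\rho^2d)^{1/2}$. For $i<j$ define
$$
\phi_{ij}=\frac{\rho^2s_i}{s_i-s_j+\rho\sqrt{j-i}},\qquad \Phi=\sum_{i\le k<j}\phi_{ij}.
$$
Since $s_j\ge\rho\sqrt{j-i}$, the function $s\mapsto s/(s-s_j+\rho\sqrt{j-i})$ is nonincreasing on $[s_j,\infty)$. Hence $\phi_{ij}$ does not decrease when $i$ is raised or $j$ is lowered, and
$$
\rho^2\le\phi_{ij}\le\rho s_j/\sqrt{j-i}. \tag{1}
$$

### 2.3 Moments of the Gram Matrix

The two lemmas of this subsection are proved in Appendix A.2.

**Lemma 2.1.** *Let $\Omega\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{d\times d}$ be symmetric, with $\|\Omega\|\le1$. Let $f=\operatorname{tr}(B\tilde A^\top\Omega\tilde A)$. For $p\ge2$,*
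$$
\|f-\mathbb Ef\|_{L^p}\le2\rho\sqrt p\,\big(\mathbb E\|\Omega\tilde AB\|_F^2\big)^{1/2}+4\rho^2p\|B\|.
$$

Let $N\ge d$ be an integer. Call a random symmetric $d\times d$ matrix $W$ **$(\kappa,N)$-regular** if
$$
\|\langle B,W\rangle\|_{L^p}\le\kappa\sqrt p\,\|B\|_F\qquad\text{for all deterministic }B\text{ and all }2\le p\le2N.
$$
It is enough to check symmetric $B$. The entries of $W$ may be dependent.

**Lemma 2.2.** *(a) Let $W$ be $(\kappa,N)$-regular and let $1\le q\le N$ be an integer. Let $\Theta$ be deterministic, with entries in $[-1,1]$ and with at most $q$ nonzero rows and $q$ nonzero columns. Then*
$$
\big\|\,\|\Theta\circ W\|\,\big\|_{L^{2q}}\le26\kappa\sqrt q,\qquad \mathbb P\big(\|\Theta\circ W\|>71\kappa\sqrt q\big)\le e^{-2q}.
$$
*(b) Let $S=(M+\rho^2NI)^{1/2}$ and $W_{ij}=\Delta_{ij}/(S_{ii}+S_{jj})$. Then $\Delta=SW+WS$, and $W$ is $(5\rho,N)$-regular.*

Unless stated otherwise we use (b) with $N=d$, so that $S_{ii}=s_i$.

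### 2.4 Ky Fan's Principle

Call $P$ *feasible* if $0\preceq P\preceq I$ and $\operatorname{tr}P=k$. The sum of the $k$ largest eigenvalues of a symmetric matrix $B$ is the maximum of $\operatorname{tr}(PB)$ over feasible $P$, and a projector attains it [Fan, 1949]. So $\operatorname{tail}$ is monotone and superadditive. In particular $\mathcal T_*\ge\sum_{j>k}\nu_j^\downarrow$.

Let $P_0=\operatorname{Diag}(I_k,0)$. For a diagonal matrix $\Lambda$ with nonincreasing entries, set
$$
F(\Lambda,W)=\max_{P\text{ feasible}}\operatorname{tr}\big[(P-P_0)(\Lambda+W)\big]\ge0.
$$
If $\mathbb EW=0$, then
$$
\mathbb E\operatorname{tail}(\Lambda+W)=\operatorname{tail}(\Lambda)-\mathbb EF(\Lambda,W). \tag{2}
$$

## 3 Regularization of Individual Singular Values

We begin with the displacement of one extreme eigenvalue. The proof, a dyadic decomposition, is in Appendix A.3.

**Lemma 3.1.** *Let $W$ be $(\kappa,N)$-regular. Let $V$ be a fixed $r\times r$ principal submatrix, with its indices in any order. For $0\le\gamma_1\le\dots\le\gamma_r$ put*
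$$
\xi=\max_{\|x\|\le1}\Big(|x^\top Vx|-\sum_b\gamma_bx_b^2\Big),\qquad \Gamma=\sum_{b=1}^r\frac{\kappa^2}{\gamma_b+\kappa\sqrt b}.
$$
*Then $\mathbb E\xi\le C\Gamma$. Moreover, $\mathbb P(\xi>C(\Gamma+\kappa u))\le e^{-u^2}$ for $1\le u\le\sqrt N$.*

**Theorem 1.** *For every $A$, every $j\le d$ and every $u\ge1$, with probability at least $1-2e^{-u^2}$,*
$$
\sigma_j(\tilde A)^2\ge m_j-C\Big(\sum_{i<j}\phi_{ij}+\rho s_ju+\rho^2u^2\Big).
$$

*Proof.* Suppose first that $u^2\le d$. Take $S,W$ from Lemma 2.2(b), and let $V$ be the leading $j\times j$ block of $W$. For a unit vector $x$ supported on the first $j$ coordinates, put $z=(S-s_jI)x$. Then
$$
x^\top(M+\Delta)x-m_j=\|z\|^2+2z^\top Wx+2s_j\big(x^\top z+x^\top Wx\big)\ge-\|V\|^2-2s_j\xi .
$$
Here $\xi$ is as in Lemma 3.1, with indices ordered $j,j-1,\dots,1$ and $\gamma_b=s_{j+1-b}-s_j$. For this choice, $s_j\Gamma\le C(s_j+\sum_{i<j}\phi_{ij})$.

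With the stated probability, $\xi\le C(\Gamma+u)$ and $\|V\|^2\le C(j+u^2)$. Since $j-1\le\sum_{i<j}\phi_{ij}$ by (1), the Courant–Fischer theorem gives the claim.

If $u^2>d$, use the same display with $N=\lceil u^2\rceil$. Then $s_j$ is replaced by $S_{jj}\le s_j+2u$, and $\xi\le\|V\|\le Cu$ with probability at least $1-e^{-u^2}$. ∎

**Remark 2.** By (1), $\sum_{i<d}\phi_{id}\le2\rho s_d\sqrt d$. So in the worst case Theorem 1 gives
$$
\sigma_d(\tilde A)\ge\big(\sigma_d^2+\nu_d^\downarrow\big)^{1/2}-C\rho(\sqrt d+u).
$$
Up to absolute constants, this contains Theorem 2 of Ma et al. [2026]. The sum can be much smaller: it is at most $2\rho^2d$ if $s_{d-1}\ge2s_d$. Under its hypotheses, Theorem 4 with $k=d-1$ shows that this sum is the true order of $m_d-\mathbb E\sigma_d(\tilde A)^2$.

## 4 Regularization of a Singular Value Cluster

By (2), our task is to estimate $\mathbb EF$. We proceed in four steps and state the theorems after the lemmas.

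1. We bound $\mathbb EF$ for an arbitrary regular perturbation (Lemma 4.1).
2. The factorization $\Delta=SW+WS$ transfers this bound to the Gram matrix (Lemma 4.2).
3. An explicit random feasible matrix gives the reverse inequality (Lemma 4.3).
4. Shrinking the large singular values of $A$ before applying Step 1 produces the constant $1/4$ (Theorem 3).

**Lemma 4.1 (Regular perturbations).** *If $W$ is $(\kappa,d)$-regular and $\Lambda=\operatorname{Diag}(\mu_1\ge\dots\ge\mu_d)$, then*
$$
\mathbb EF(\Lambda,W)\le C\sum_{i\le k<j}\frac{\kappa^2}{\mu_i-\mu_j+\kappa\sqrt{j-i}} .
$$

The proof, in Appendix A.4, moves each $\mu_i$ away from the cut by its own row or column sum in this array. This costs twice the total sum, and it opens a gap of at least $\kappa\sqrt{j-i}$ for every pair at once.

**Lemma 4.2 (Upper bound).** *For every $A$, we have $\mathbb EF(M,\pm\Delta)\le C\Phi$.*

*Proof.* Let $P$ be a rank-$k$ projector. Put $H=P-P_0$, $\theta=s_{k+1}$ and $r=\min(k,d-k)$. Then $\operatorname{tr}H=0$ and $\operatorname{rank}H\le2r$. Also $H_{ii}=-\|He_i\|^2$ for $i\le k$, and $H_{ii}=\|He_i\|^2$ for $i>k$. Since $s_i+\theta\ge\frac12(\theta+|s_i-\theta|)$,
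$$
\operatorname{tr}(HM)=-\sum_i|s_i^2-\theta^2|\,\|He_i\|^2\le\frac\theta2\operatorname{tr}(HS)-\frac12\|H(S-\theta I)\|_F^2 .
$$
Moreover,
$$
\operatorname{tr}(H\Delta)=2\operatorname{tr}(HSW)\le2\theta\operatorname{tr}(HW)+2\sqrt{2r}\,\|W\|\,\|H(S-\theta I)\|_F .
$$
Adding and completing the square gives $F(M,\Delta)\le\frac\theta2F(S,4W)+4r\|W\|^2$.

The first term has mean at most $C\Phi$, by Lemma 4.1 and $\theta\le s_i$ for $i\le k$. The second has mean at most $Crd\le2Ck(d-k)\le2C\Phi$, by Lemma 2.2 and (1). Replacing $W$ by $-W$ handles $-\Delta$. ∎

For the converse, write $\omega_{ij}=\sum_by_i(b)^2y_j(b)^2$, where $y_i(b)$ are the standard coordinates of $y_i$. Given $v_0>0$, we call the rounding **$v_0$-nondegenerate** if

- $v_{ab}\ge v_0\rho^2$ for all $a,b$, and
- either $k(d-k)\ge\sqrt n$ or $\omega_{k,k+1}\le3/8$.

The second condition is automatic when $d\ge\sqrt n+1$.

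**Lemma 4.3 (Lower bound).** *If the rounding is $v_0$-nondegenerate, then $\mathbb EF(M,\Delta)\ge c(v_0)\Phi$, where $c(v_0)>0$ depends only on $v_0$.*

The proof is in Appendix A.5. We can now state the two main theorems.

**Theorem 3.** *Let $t_i=(\sigma_i^2+\rho^2n)^{1/2}$. For every $A\in\mathbb R^{n\times d}$, every $\rho>0$ and every $1\le k<d\le n$,*
$$
\mathcal T\ge\sum_{j>k}\nu_j^\downarrow-\frac{\rho^2}4k(d-k)-C\sum_{i\le k<j}\frac{\rho^2\,t_{k+1}}{t_i-t_j+\rho\sqrt{j-i}} . \tag{3}
$$

*Proof.* Let $\tau=t_{k+1}$, let $u_i$ be the left singular vectors of $A$, and put
$$
\Omega=I-\sum_{i:\,\sigma_i>\tau}(1-\tau/\sigma_i)\,u_iu_i^\top .
$$
Then $0\preceq\Omega\preceq I$, $\operatorname{tr}(I-\Omega)\le k$ and $\|\Omega A\|\le\tau$. Write $X^\top\Omega X=A^\top\Omega A+D_\Omega+W$, where $W$ is centered and
$$
D_\Omega=\operatorname{Diag}\Big(\sum_a\Omega_{aa}v_{ab}\Big)_{b\le d}\succeq D-\frac k4I .
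$$
Since $X^\top X\succeq X^\top\Omega X$, superadditivity gives
$$
\operatorname{tail}(X^\top X)\ge\sum_{j>k}\nu_j^\downarrow-\frac{k(d-k)}4+\operatorname{tail}(A^\top\Omega A+W).
$$

We have $\mathbb E\|\Omega XB\|_F^2\le(\tau^2+n/4)\|B\|_F^2$ and $d\le n\le\tau^2$. By Lemma 2.1, $W$ is therefore $(8\tau,d)$-regular in every fixed orthonormal basis.

The eigenvalues of $A^\top\Omega A$ are $\mu_i=\sigma_i\min(\sigma_i,\tau)$, so $\mu_j=\sigma_j^2$ for $j>k$. We claim that $\mu_i-\mu_j\ge\tau(t_i-t_j)$ for $i\le k<j$. If $\sigma_i\le\tau$, this follows from $\mu_i-\mu_j=t_i^2-t_j^2$ and $t_i\ge\tau$. As $\sigma_i$ grows beyond $\tau$, the left side increases at rate $\tau$ and the right side at rate at most $\tau$. This proves the claim.

Now apply (2) and Lemma 4.1 in an eigenbasis of $A^\top\Omega A$. ∎

To compare with Theorem 6 of Ma et al. [2026], let $g=\sigma_k^2-\sigma_{k+1}^2>0$. For $i\le k<j$,
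$$
1+\frac{t_{k+1}}{t_i-t_j}\le\frac{4t_i^2}{t_i^2-t_j^2}\le\frac{4(\sigma_i^2+\rho^2n)}g .
$$
Thus (3) implies their inequality without its hypotheses, without its term $Cg^{-1}\sum_{j\le k}(\nu_j^\downarrow)^2$, and without its higher-order remainder.

**Theorem 4.** *Every $A$ satisfies $0\le\mathcal T_*-\mathcal T\le C\Phi$. If the rounding is $v_0$-nondegenerate, then*
$$
c(v_0)\,\Phi\le\mathcal T_*-\mathcal T\le C\,\Phi .
$$

*Proof.* By (2), $\mathcal T_*-\mathcal T=\mathbb EF(M,\Delta)$. Apply Lemmas 4.2 and 4.3. ∎

Together the theorems determine the gap that is needed in the worst case. For integers $h_1\ge h_2\ge0$, let $A(h_1,h_2)$ be the $n\times d$ diagonal matrix with $k$ entries $\rho h_1$ followed by $d-k$ entries $\rho h_2$. Every entry of this matrix is midway between two levels.

**Corollary 5.** *Let*
$$
\chi=\frac kn\cdot\frac{\sigma_{k+1}}{\sigma_k-\sigma_{k+1}+\rho\sqrt d}.
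$$
*(a) Every $A$ satisfies $\mathcal T\ge\sum_{j>k}\nu_j^\downarrow-C\rho^2n(d-k)\big(\sqrt{k/n}+\chi\big)$.*

*(b) For $A=A(h_1,h_2)$ we have $\mathcal T\le\rho^2n(d-k)\big(\tfrac14-c\chi\big)$.*

*Proof.* (a) We have $\sum_{i\le k<j}(j-i)^{-1/2}\le3k(d-k)/\sqrt d$. So the last sum in (3) is at most $Ck(d-k)t_{k+1}/(t_k-t_{k+1}+\sqrt d)$. If $\sigma_{k+1}\le\sqrt n$, this is at most $C(d-k)\sqrt{kn}$. Otherwise $t_{k+1}\le\sqrt2\sigma_{k+1}$ and $t_k-t_{k+1}\ge(\sigma_k-\sigma_{k+1})/\sqrt2$, so it is at most $Cn(d-k)\chi$.

(b) Here $v_{ab}=1/4$ and $\mathcal T_*=n(d-k)/4$, and we may take $y_i=e_i$. Since $s_k\ge\sigma_{k+1}$ and $s_k-s_{k+1}\le\sigma_k-\sigma_{k+1}$, we get $\Phi\ge n(d-k)\chi$. Apply Theorem 4. ∎

Suppose the column variances have order $\rho^2n$ and $k=o(n)$. Then $\chi\to0$ guarantees $\mathcal T\ge(1-o(1))\sum_{j>k}\nu_j^\downarrow$, whatever the value of $\sigma_1/\sigma_k$. Once $\chi$ exceeds an absolute constant, SR can *decrease* the expected tail energy.

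**Remark 6.** Neither part of the nondegeneracy condition can simply be dropped. If all entries of $A$ are levels, then $\mathcal T_*=\mathcal T=0$. Appendix A.6 gives an example for the second part.

For nearly square matrices with $k$ close to $n$, the quantities $\mathcal T_*$ and $\mathcal T_*-\mathcal T$ can almost cancel. The next theorem resolves this cancellation for separated clusters. Let $[U_1,U_2]\in\mathbb R^{n\times n}$ and $[V_1,V_2]\in\mathbb R^{d\times d}$ be the orthogonal factors in a full SVD of $A$, where $U_1$ and $V_1$ have $k$ columns. Put
$$
T_0=\sum_{j>k}\sigma_j^2,\qquad \mathcal V=\sum_{a,b}v_{ab}\,\|U_2^\top e_a\|^2\,\|V_2^\top e_b\|^2 .
$$

**Theorem 7.** *There are absolute constants $c,C>0$ such that, if $\sigma_k\ge2\sigma_{k+1}$ and $\varepsilon:=\rho\sqrt n/\sigma_k\le c$, then*
$$
|\mathcal T-\mathcal V|\le C\Big(\varepsilon\rho^2(n-k)(d-k)+\varepsilon\rho\sqrt{T_0}+\varepsilon^2T_0\Big).
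$$

The proof, in Appendix A.7, resamples one entry at a time in a Schur complement. If $A$ has rank $k$ and all $v_{ab}\ge v_0\rho^2$, the theorem gives $\mathcal T=(1+O(\varepsilon/v_0))\mathcal V$. For a square matrix of rank $n-1$ with $\varepsilon\le c$ and unit left and right null vectors $x$ and $y$, it reads
$$
\mathbb E\,\sigma_n(\tilde A)^2=\sum_{a,b}v_{ab}\,x_a^2y_b^2+O\big(\rho^3\sqrt n/\sigma_{n-1}\big).
$$

**Remark 8.** For $A(h,0)$ with $h\to\infty$, Theorem 7 gives $\mathcal T\to\rho^2(n-k)(d-k)/4$. The right side of (3) has the same limit, so the constant $1/4$ is optimal for all $n,d,k$.

The scale $\rho\sqrt n$ in Theorem 7 cannot be lowered in general. Take $n=d=2k$ and $h=o(\sqrt n)$. The singular values of $2\tilde A/(\rho\sqrt n)$ then follow the quarter-circle law, which has density at most $2/\pi$ and median below $0.81$. Hence $\mathcal T\le\mathcal V/2$ for large $n$.

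## 5 Conclusions

The tail energy bound for SR needs no bound on $\sigma_1/\sigma_k$, no smallness of $\rho$ and no restriction on the aspect ratio. A gap is needed only when the tail lies far above the noise, and Corollary 5 gives its worst-case size. For nondegenerate rounding, the loss relative to the mean Gram matrix has the order of an explicit sum of inverse regularized gaps.

Some questions remain. Theorem 4 does not decide the sign of $\mathcal T$ when $\Phi$ and $\mathcal T_*$ are comparable. Its lower bound does not cover matrices with exactly representable entries. Theorem 7 concerns expectations and gives no small-ball estimate for square matrices.

## References

- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
- C. Boutsikas, P. Drineas and I. Ipsen. Small singular values can increase in lower precision. *SIAM J. Matrix Anal. Appl.*, 2024.
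- M. Connolly, N. Higham and T. Mary. Stochastic rounding and its probabilistic backward error analysis. *SIAM J. Sci. Comput.*, 2021.
- G. Dexter, C. Boutsikas, L. Ma, I. Ipsen and P. Drineas. Stochastic rounding implicitly regularizes tall-and-thin matrices. *SIAM J. Matrix Anal. Appl.*, 2025.
- E.-M. El Arar, M. Fasi, S.-I. Filip and M. Mikaitis. What is new in stochastic rounding: a survey on theory, hardware, and applications. arXiv:2603.06060, 2026.
- J. Eldridge, M. Belkin and Y. Wang. Unperturbed: spectral analysis beyond Davis–Kahan. arXiv:1706.06516, 2017.
- K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci.*, 1949.
- G. Forsythe. Reprint of a note on rounding-off errors. *SIAM Review*, 1959.
- S. Gupta, A. Agrawal, K. Gopalakrishnan and P. Narayanan. Deep learning with limited numerical precision. *ICML*, 2015.
- L. Ma, T. Yu and P. Drineas. Stochastic rounding increases small singular values. arXiv:2606.00312, 2026.
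- M. Reiß and M. Wahl. Non-asymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.*, 2020. arXiv:1609.03779.
- G. W. Stewart. A second order perturbation expansion for small singular values. *Linear Algebra Appl.*, 1984.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- V. Q. Vu and J. Lei. Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.*, 2013.
- M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723, 2021.
- P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 1972.

## A Appendix

### A.1 Prior Work

**Rounding and small singular values.** The quantity $\mathcal T$, the main term $\sum_{j>k}\nu_j^\downarrow$, and the reduction to the top $k$ eigenvalues are due to Ma et al. [2026]. They expand a contour integral in a Neumann series, whose convergence imposes their gap condition. Boutsikas et al. [2024] give deterministic bounds for a cluster when $\sigma_{k+1}<\|E\|<\sigma_k/4$. The block $U_2^\top EV_2$ behind $\mathcal V$ appears in their work and goes back to expansions such as that of Stewart [1984]. Theorem 7 adds an error bound that stays below this term even when the block is $1\times1$ and $\sigma_k$ is only a large multiple of $\rho\sqrt n$.

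**Principal component analysis.** Writing $\operatorname{tr}[(P_0-P)\Lambda]$ as a sum of nonnegative terms is Lemma 2.6 of Reiß and Wahl [2020], and is related to the curvature lemma of Vu and Lei [2013]. Reiß and Wahl also bound partial traces by min–max arguments, and control sample eigenvalues through sums of inverse gaps. Our Lemmas 3.1 and 4.1 build on these ideas. Eldridge et al. [2017] use min–max arguments to improve Weyl's inequality under random noise. Weights with bounded row and column sums, which motivate Appendix A.5, appear in the minimax bounds of Wahl [2021]. The PCA papers estimate the quality of a subspace learned from identically distributed samples, whereas we estimate the bias of a partial trace for a fixed rounded matrix.

### A.2 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Let $X'$ be an independent copy of $X$. By the symmetry of $B$ and $\Omega$,
$$
f(X)-f(X')=\langle\Omega(X+X')B,\ X-X'\rangle .
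$$
Exchanging $X_{ab}$ with $X'_{ab}$ preserves the joint law, fixes $X+X'$, and changes the sign of one entry of $X-X'$. We may therefore attach independent random signs to the entries of $X-X'$, which are bounded by $1$.

Khintchine's inequality states that $\|\sum\pm c_i\|_{L^p}\le\sqrt p\,\|c\|$. With Jensen's inequality it gives
$$
\|f-\mathbb Ef\|_{L^p}\le\|f(X)-f(X')\|_{L^p}\le2\sqrt p\;y,\qquad y:=\big\|\,\|\Omega XB\|_F\big\|_{L^p}. \tag{4}
$$
Now apply (4) with $(\Omega^2,B^2)$ to $g=\|\Omega XB\|_F^2$. This yields
$$
y^2=\|g\|_{L^{p/2}}\le\mathbb Eg+\|g-\mathbb Eg\|_{L^p}\le\mathbb Eg+2\sqrt p\,\|B\|\,y .
$$
Hence $y\le\sqrt{\mathbb Eg}+2\sqrt p\|B\|$. Substitute this into (4). ∎

*Proof of Lemma 2.2.* (a) The unit sphere of $\mathbb R^q$ has a $1/4$-net with at most $9^q$ points. The norm of a matrix is at most twice the maximum of its bilinear form over two such nets [Vershynin, 2018, Chapter 4].

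For unit $x,y$ we have $x^\top(\Theta\circ W)y=\langle\Theta\circ xy^\top,W\rangle$, which has $L^{2q}$ norm at most $\kappa\sqrt{2q}$. A maximum of $9^{2q}$ such variables has $L^{2q}$ norm at most $9\kappa\sqrt{2q}$. This gives the moment bound, and Markov's inequality gives the tail bound.

(b) For symmetric $B$ put $B'_{ij}=B_{ij}/(S_{ii}+S_{jj})$, so that $\langle B,W\rangle=\operatorname{tr}(B'\Delta)$. Then $\|M^{1/2}B'\|_F\le\|B\|_F$ and $\|B'\|\le\|B\|_F/(2\sqrt N)$. For $p\le2N$, Lemma 2.1 with $\Omega=I$ gives the bound $(2+2\sqrt2)\sqrt p\,\|B\|_F$. ∎

### A.3 Proof of Lemma 3.1

Scale so that $\kappa=1$. By monotonicity, $\Gamma\ge b/(\gamma_b+\sqrt b)\ge\sqrt b-\gamma_b$. Therefore
$$
\gamma_b+\Gamma\ge\tfrac12(\gamma_b+\sqrt b). \tag{5}
$$

Let $R_q$ be the norm of the leading block of $V$ of order $\min(2^{q+1},r)$, and set $R_{-1}=0$. For $\|x\|\le1$, let $x^{(q)}$ be the restriction of $x$ to $2^q\le b<2^{q+1}$. Adding $x^{(q)}$ to $x^{(0)}+\dots+x^{(q-1)}$ changes the quadratic form by at most $2R_q\|x^{(q)}\|$. Thus, for any $q_0\ge0$,
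$$
|x^\top Vx|\le R_{q_0-1}+2\sum_{q\ge q_0}R_q\|x^{(q)}\| .
$$
Also $-\sum\gamma_bx_b^2\le\Gamma-\sum(\gamma_b+\Gamma)x_b^2$. Using (5) and maximizing over each $\|x^{(q)}\|$, we obtain
$$
\xi\le\Gamma+R_{q_0-1}+\sum_{q\ge q_0,\ 2^q\le r}\frac{2R_q^2}{\gamma_{2^q}+2^{q/2}} . \tag{6}
$$
Since the terms of $\Gamma$ decrease, $\sum_{2^q\le r}2^q/(\gamma_{2^q}+2^{q/2})\le2\Gamma$. Lemma 2.2(a) gives $\mathbb ER_q^2\le C2^q$, so (6) with $q_0=0$ proves the bound on $\mathbb E\xi$.

For the tail bound, let $\ell=\lceil u^2\rceil\le N$ and choose $q_0$ with $2^{q_0}\le\ell<2^{q_0+1}$. Apply Lemma 2.2(a) to $R_{q_0-1}$ with size parameter $\ell$, and to each $R_q$ in the sum with size parameter $\min(2^{q+1},N)$. We get $R_{q_0-1}\le Cu$ and $R_q^2\le C2^q$ for all these $q$, except with probability at most $2e^{-2\ell}+\sum_{h>\ell}e^{-2h}\le e^{-\ell}$. Insert these bounds into (6). ∎

### A.4 Proof of Lemma 4.1

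Scale so that $\kappa=1$. For $i\le k<j$ put $g_{ij}=\mu_i-\mu_j$ and $w_{ij}=1/(g_{ij}+\sqrt{j-i})$. Let
$$
\alpha_i=\sum_{j>k}w_{ij},\qquad\beta_j=\sum_{i\le k}w_{ij},\qquad\Psi=\sum_i\alpha_i=\sum_j\beta_j .
$$
We must show $\mathbb EF\le C\Psi$. By monotonicity, $\alpha_i\ge(j-k)w_{ij}$ and $\beta_j\ge(k+1-i)w_{ij}$. So $\alpha_i+\beta_j\ge(j-i)w_{ij}\ge\sqrt{j-i}-g_{ij}$, and hence
$$
g_{ij}+\alpha_i+\beta_j\ge1/(2w_{ij}). \tag{7}
$$

**Step 1: Splitting.** For a rank-$k$ projector $P$ write
$$
P-P_0=\begin{pmatrix}-H_1&Z\\Z^\top&H_2\end{pmatrix}.
$$
Then $0\preceq H_1,H_2\preceq I$ and $\operatorname{tr}H_1=\operatorname{tr}H_2$. From $P^2=P$ we get $ZZ^\top\preceq H_1$ and $Z^\top Z\preceq H_2$. Therefore
$$
\operatorname{tr}[(P_0-P)\Lambda]=\sum_{i\le k}(\mu_i-\mu_k)(H_1)_{ii}+\sum_{j>k}(\mu_k-\mu_j)(H_2)_{jj}\ge\sum_{i\le k<j}g_{ij}Z_{ij}^2 .
$$
Let $B_1,B_2$ be the diagonal blocks of $\frac12\Lambda+W$. It follows that
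$$
\operatorname{tr}[(P-P_0)(\Lambda+W)]\le\sum_{i\le k<j}\big(2Z_{ij}W_{ij}-\tfrac12g_{ij}Z_{ij}^2\big)+\big[\operatorname{tr}(H_2B_2)-\operatorname{tr}(H_1B_1)\big]. \tag{8}
$$

**Step 2: The off-diagonal block.** The rows and columns of $Z$ have norm at most $1$, so $\frac12\sum(\alpha_i+\beta_j)Z_{ij}^2\le\Psi$. By (7), the sum in (8) is at most
$$
\Psi+\sum\Big(2Z_{ij}W_{ij}-\frac{Z_{ij}^2}{4w_{ij}}\Big)\le\Psi+4\sum w_{ij}W_{ij}^2 .
$$
This does not depend on $P$, and its mean is at most $9\Psi$.

**Step 3: The diagonal blocks.** Let $r=\min(k,d-k)$ and $h=\operatorname{tr}H_1\le r$. Then
$$
\operatorname{tr}(H_2B_2)\le\int_0^h\lambda_{\lceil x\rceil}(B_2)\,dx,\qquad\operatorname{tr}(H_1B_1)\ge\int_0^h\lambda_{k+1-\lceil x\rceil}(B_1)\,dx .
$$
So the bracket in (8) is at most $\sum_{\ell=1}^r\big(\lambda_\ell(B_2)-\lambda_{k+1-\ell}(B_1)\big)_+$.

Fix $\ell$, and put $i=k+1-\ell$, $j=k+\ell$ and $\theta=(\mu_i+\mu_j)/4$. By Courant–Fischer, $\lambda_\ell(B_2)$ is at most the maximum of $x^\top(\frac12\Lambda+W)x$ over unit vectors supported on $\{j,\dots,d\}$. For $j'\ge j$ we have $\theta-\mu_{j'}/2\ge g_{ij'}/4$. Thus $\lambda_\ell(B_2)-\theta\le\xi$, where $\xi$ is as in Lemma 3.1 with indices $k+1,\dots,d$ and
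$$
\gamma_b=\tfrac14\,g_{i,\,k+\max(b,\ell)} .
$$
For $b\ge\ell$, the $b$-th term of $\Gamma$ is at most $4w_{i,k+b}$, because $k+b-i\le2b$. For $b<\ell$ it is at most $4\sqrt{\ell/b}\,w_{ij}$. So $\Gamma\le4\alpha_i+8\ell w_{ij}\le12\alpha_i$, and $\mathbb E(\lambda_\ell(B_2)-\theta)_+\le C\alpha_i$.

The same argument for $-B_1$, with indices $k,k-1,\dots,1$, gives $\mathbb E(\theta-\lambda_i(B_1))_+\le C\beta_j$. Summing over $\ell$ gives at most $C\Psi$. ∎

### A.5 Proof of Lemma 4.3

In this proof constants may depend on $v_0\le1/4$. Take $W$ from Lemma 2.2(b). For $i\le k<j$ put $w_{ij}=1/(s_i-s_j+\sqrt{j-i})$, so that $\phi_{ij}=s_iw_{ij}$. The *mass* of a set of pairs is the sum of their $\phi_{ij}$. Call $(i,j)$ *good* if $\omega_{ij}\le3/8$ or $s_i\ge4\sqrt{n/v_0}$, and *bad* otherwise.

**Step 1: Good pairs fluctuate.** In standard coordinates, let $B=\frac12(y_iy_j^\top+y_jy_i^\top)$. Then $\|B\|_F^2=1/2$, $\sum_bB_{bb}^2=\omega_{ij}$, and
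$$
\Delta_{ij}=2\langle AB,E\rangle+\sum_{a,b}B_{bb}(E_{ab}^2-v_{ab})+2\sum_a\sum_{b<b'}B_{bb'}E_{ab}E_{ab'} .
$$
The first term has variance at least $v_0\|Ay_i\|^2$, and the second has variance at most $n$. The third is uncorrelated with both and has variance at least $2nv_0^2(\frac12-\omega_{ij})$. Since $\|Ay_i\|\ge s_i-2\sqrt n$,
$$
\|\Delta_{ij}\|_{L^2}\ge\max\Big(\sqrt{v_0}\,s_i-2\sqrt n,\ \ v_0\sqrt{n(1-2\omega_{ij})}\Big).
$$
Use the first bound if $s_i\ge4\sqrt{n/v_0}$, and the second otherwise. For every good pair this gives $\mathbb EW_{ij}^2\ge c_0>0$. Since $\|W_{ij}\|_{L^4}\le10$, Cauchy–Schwarz yields
$$
\mathbb E[W_{ij}^2\mathbf 1_{\mathcal E}]\ge c_0/2\qquad\text{whenever }\mathbb P(\mathcal E^c)\le(c_0/200)^2 . \tag{9}
$$

**Step 2: Good pairs carry a constant fraction of the mass.** Let $x,y,z$ be orthonormal and put $\theta=\sum_bx_b^4$. Using $y_b^2+z_b^2\le1-x_b^2$ and Cauchy–Schwarz,
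$$
\sum_bx_b^2(y_b^2+z_b^2)\le\min(1-\theta,\sqrt{2\theta})\le3/4 .
$$
So two distinct bad pairs never share an index.

Charge each bad pair $(i,j)\ne(k,k+1)$ to $(i+1,j)$ if $i<k$, and to $(i,j-1)$ otherwise. The receiving pair is good, has at least as much mass, and is charged at most twice. If $(k,k+1)$ is good, the good pairs therefore have mass at least $\Phi/3$.

If $(k,k+1)$ is bad, they have mass at least $(\Phi-\phi_{k,k+1})/3$. In that case nondegeneracy gives $k(d-k)\ge\sqrt n>1$. By (1),
$$
\phi_{k,k+1}\le s_k<4\sqrt{n/v_0},\qquad\Phi-\phi_{k,k+1}\ge k(d-k)-1\ge\sqrt n/2 .
$$
In both cases the good pairs have mass at least $\eta\Phi$, with $\eta=\eta(v_0)>0$.

**Step 3: Pruning.** Write $a=k+1-i$ and $b=j-k$. Let $\alpha_i=\sum_{j>k}w_{ij}$ and $\beta_j=\sum_{i\le k}w_{ij}$. The weights decrease in $a$ and in $b$, so
$$
w_{ij}\le\min\big(a^{-1/2},\ b^{-1/2},\ \alpha_i/b,\ \beta_j/a\big).
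$$
Put $\epsilon=\eta/8$, and discard the pairs with $b\le\epsilon^2\alpha_i^2$ or $a\le\epsilon^2\beta_j^2$.

In row $i$, the first rule removes weights with sum at most $2\epsilon\alpha_i$. This is at most a fraction $2\epsilon$ of the mass of the row. In column $j$, the second rule removes an initial segment in $a$ whose weights sum to at most $2\epsilon\beta_j$. Since $s_i$ is nondecreasing in $a$, this is also at most a fraction $2\epsilon$ of the mass of the column.

The surviving good pairs have mass at least $\eta\Phi/2$. Either those with $a\le b$ or those with $a>b$ form a set $\mathcal J$ of mass at least $\eta\Phi/4$. We treat the first case. For the second, exchange $(b,\alpha_i)$ with $(a,\beta_j)$ in Step 4.

**Step 4: A bounded test matrix.** For integers $p$ and $q\ge0$, let
$$
\mathcal J_{pq}=\{(i,j)\in\mathcal J:\ 2^p\le\alpha_i<2^{p+1},\ \ 4^q\le b<4^{q+1}\}.
$$
Let $Y_{pq}$ be the $k\times(d-k)$ matrix with entries $w_{ij}W_{ij}$ on $\mathcal J_{pq}$ and zeros elsewhere. It occupies at most $\min(4^{q+1},d)$ rows and columns, and its weights are at most $2^{p+1}4^{-q}$. Lemma 2.2(a) gives $\mathbb E\|Y_{pq}\|\le C2^{p-q}$.

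By Markov's inequality, there is a constant $L$ such that (9) applies to each event $\mathcal E_{pq}=\{\|Y_{pq}\|\le L2^{p-q}\}$. Define
$$
Z=\sum_{p,q}Y_{pq}\mathbf 1_{\mathcal E_{pq}} .
$$
Blocks with the same value of $p-q$ occupy disjoint rows and disjoint columns. By the pruning, nonempty blocks have $2^{p-q}<2/\epsilon$. Summing a geometric series, $\|Z\|\le\zeta:=4L/\epsilon$ on every outcome.

Let $G=\sum_{i\le k<j}Z_{ij}\Delta_{ij}$. Recall that $\Delta_{ij}=(s_i+s_j)W_{ij}$ and $(s_i-s_j)w_{ij}\le1$. With (9), these give
$$
\mathbb EG\ge c_0\eta\Phi/8,\qquad 0\le\sum_{i\le k<j}(m_i-m_j)Z_{ij}^2\le G . \tag{10}
$$

**Step 5: Testing.** Let $K=\operatorname{Diag}(-ZZ^\top,Z^\top Z)$. For $0<\delta\le\min(\frac14,\frac1{2\zeta})$ put
$$
P=P_0+\delta^2K+\frac\delta2\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.
$$
In singular bases of $Z$, this is a direct sum of scalars $0$ or $1$ and blocks $\begin{pmatrix}1-z^2&z/2\\z/2&z^2\end{pmatrix}$ with $0\le z\le\frac12$. Each block has trace $1$ and nonnegative determinant, so $P$ is feasible.

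The matrix $P_0+K/\zeta^2$ is feasible too, so $\operatorname{tr}[K(M-\Delta)]\le\zeta^2F(M,-\Delta)$. Also $\operatorname{tr}(KM)\ge-G$ by (10). Consequently,
$$
F(M,\Delta)\ge\delta G+\delta^2\big(2\operatorname{tr}(KM)-\operatorname{tr}[K(M-\Delta)]\big)\ge\frac\delta2G-\delta^2\zeta^2F(M,-\Delta).
$$
By (10) and Lemma 4.2, the mean of the right side is at least $(c_0\eta\delta/16-C\zeta^2\delta^2)\Phi$. A sufficiently small $\delta=\delta(v_0)$ completes the proof. ∎

### A.6 Proof of Remark 6

Take $d=2$, $k=1$ and $h=\lfloor n^{3/8}\rfloor$. Let $A$ have first row $(h,h)$ and zeros elsewhere. All variances equal $1/4$, the eigenvectors of $M$ are $(1,\pm1)/\sqrt2$, and $\Phi\asymp n^{1/4}$.

Since $E_{ab}^2=1/4$, we have $|\Delta_{12}|=h|E_{11}-E_{12}|\le h$. In the basis $(y_i)$, the diagonal entries of $M+\Delta$ differ by $2\sum_aX_{a1}X_{a2}$. By Hoeffding's inequality, for large $n$ this difference is at least $h^2$ except with probability $e^{-c\sqrt n}$. On that event $F(M,\Delta)\le\Delta_{12}^2/h^2\le1$, and on every outcome $F(M,\Delta)\le Cn$. So $\mathcal T_*-\mathcal T=O(1)=o(\Phi)$. ∎

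### A.7 Proof of Theorem 7

Put $\ell=(n-k)(d-k)$ and $T=\operatorname{tail}(X^\top X)$. We use the standard estimate [Ma et al., 2026, Lemma 4.4]
$$
\mathbb P\big(\|E\|>C_1(\sqrt n+u)\big)\le2e^{-u^2}\qquad(u\ge0). \tag{11}
$$
For small enough $\varepsilon$, the event $\mathcal G=\{\|E\|\le\sigma_k/10\}$ fails with probability at most $2e^{-c\sigma_k^2}$. We have $n\le\sigma_k^2$, $T_0\le d\sigma_k^2$ and $T\le2T_0+2nd$. Any quantity bounded by a constant times a fixed power of $\sigma_k$ contributes $O(\sigma_k^{-2})=O(\varepsilon^2)$ in expectation on $\mathcal G^c$. We call such contributions *negligible*.

**Step 1: The Schur complement.** On $\mathcal G$ define
$$
G=V_1(U_1^\top XV_1)^{-1}U_1^\top,\qquad L=U_2^\top(I-EG),\qquad R=(I-GE)V_2,\qquad Y=U_2^\top EGEV_2 .
$$
The matrix $G$ has rank $k$ and norm at most $2/\sigma_k$. Set $Y=0$ off $\mathcal G$, and let $K=U_2^\top XV_2-Y$. On $\mathcal G$, the matrix $K$ is the Schur complement of $U_1^\top XV_1$, and block multiplication gives
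$$
\begin{gathered}
LX=KV_2^\top,\qquad XR=U_2K,\qquad LU_2=I,\qquad V_2^\top R=I,\\
I-XG=U_2L,\qquad I-GX=RV_2^\top .
\end{gathered}\tag{12}
$$
Since $X-U_2KV_2^\top$ has rank $k$, we have $T\le\|K\|_F^2$.

For the converse, let $\tilde V_2$ hold the last $d-k$ right singular vectors of $X$. The $\sin\Theta$ theorem of Wedin [1972] gives
$$
\|V_1^\top\tilde V_2\|\le\frac{\|E\|}{\sigma_k-\sigma_{k+1}(X)}\le\frac{5\|E\|}{2\sigma_k}.
$$
Also $\|L\|^2\le1+4\|E\|^2/\sigma_k^2$. Taking Frobenius norms in $KV_2^\top\tilde V_2=LX\tilde V_2$, we conclude that on $\mathcal G$
$$
0\le\|K\|_F^2-T\le11\,\sigma_k^{-2}\|E\|^2\|K\|_F^2 . \tag{13}
$$

**Step 2: Resampling one entry.** Let $X'=X+he_ae_b^\top$ be obtained by resampling the entry $(a,b)$, so that $|h|\le1$. Primes denote quantities computed from $X'$. If both matrices satisfy $\mathcal G$, then (12) gives
$$
K'-K=L'(X'-X)R,\qquad L'-L=-L'(X'-X)G,\qquad R'-R=-G(X'-X)R' .
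$$
Since $|hG_{ba}|\le1/2$, we get $L'e_a=Le_a/(1+hG_{ba})$, and then
$$
Y-Y'=h\Big(\frac{Le_ae_b^\top R}{1+hG_{ba}}-U_2^\top e_ae_b^\top V_2\Big),\qquad e_b^\top(R-R')=\frac{hG_{ba}}{1+hG_{ba}}\,e_b^\top R . \tag{14}
$$

**Step 3: The variance of $Y$.** The Efron–Stein inequality [Boucheron et al., 2013, Theorem 3.1], applied entrywise, states that
$$
\mathbb E\|Y-\mathbb EY\|_F^2\le\tfrac12\sum_{a,b}\mathbb E\|Y-Y'\|_F^2 .
$$
Since $\|Y\|_F\le n$, outcomes where $X$ or $X'$ violates $\mathcal G$ are negligible. By (14), the other terms sum to at most
$$
C\Big(\sigma_k^{-2}\|L\|_F^2\|R\|_F^2+\|L-U_2^\top\|_F^2\|R\|_F^2+(n-k)\|R-V_2\|_F^2\Big)\le C\ell\,\frac{1+\|E\|^2}{\sigma_k^2}.
$$
With (11), this gives $\mathbb E\|Y-\mathbb EY\|_F^2\le C\varepsilon^2\ell$.

**Step 4: The mean of $Y$.** We have $Y=\sum_{a,b}U_2^\top e_a\,E_{ab}\,f_b(X)$, where $f_b=e_b^\top(V_2-R)$ on $\mathcal G$ and $f_b=0$ otherwise. Exchangeability and $\mathbb EE_{ab}=0$ give
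$$
\mathbb E[E_{ab}f_b(X)]=\tfrac12\,\mathbb E\big[h\,(f_b(X')-f_b(X))\big].
$$
By (14), up to negligible terms, $\mathbb EY=\mathbb E[\mathbf 1_{\mathcal G}\,U_2^\top QR]$ for a random matrix $Q$ with $|Q_{ab}|\le|G_{ba}|$. Since $\|G\|_F\le2\varepsilon$ and $\|R\|\le2$, we obtain $\|\mathbb EY\|_F\le C\varepsilon$. With Step 3, $\mathbb E\|Y\|_F^2\le C\varepsilon^2\ell$.

**Step 5: Conclusion.** Expand $K=U_2^\top AV_2+U_2^\top EV_2-Y$. The first term has squared Frobenius norm $T_0$. The second is centered and has mean squared Frobenius norm $\mathcal V\le\ell$. By Step 4 and Cauchy–Schwarz,
$$
\big|\,\mathbb E\|K\|_F^2-T_0-\mathcal V\,\big|\le C\varepsilon\big(\sqrt{T_0}+\ell\big). \tag{15}
$$
In particular $\mathbb E\|K\|_F^2\le C(T_0+\ell)$.

By (11), $\|E\|\le2C_1\sqrt n$ except with probability $2e^{-n}$. On every outcome, $\|E\|\le n$ and $\|K\|_F\le\sqrt{T_0}+2n$. Therefore $\mathbb E[\|E\|^2\|K\|_F^2]\le Cn(T_0+\ell)$. Combining this with (13), and absorbing the negligible contribution of $\mathcal G^c$, gives
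$$
\big|\,\mathbb ET-\mathbb E\|K\|_F^2\,\big|\le C\varepsilon^2(T_0+\ell).
$$
Since $\mathcal T=\mathbb ET-T_0$, this estimate and (15) prove the theorem. ∎
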